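# Exactness and error of the continuous relaxation for storage devices with disjoint operating modes at non-negative prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pumped storage hydroelectric unit cannot pump or generate below given minimum levels, so scheduling it against known prices is a mixed-integer program. Baldick, Chen, and Huang proved that the continuous relaxation is exact at positive prices under two arithmetic hypotheses: a full interval of pumping and a full interval of generating move the state-of-charge by the same amount, and this amount divides the distance from the initial state-of-charge to each limit. We determine what happens without these hypotheses, for non-negative prices, time-invariant limits, and a linear value of final stored energy. First, we give an explicit condition on the device that is sufficient for exactness over all horizons and all such prices. It is also necessary whenever the reservoir holds one full interval of pumping plus one of generating. Second, the relaxed profit can always be earned by a schedule that respects the minimum levels and exceeds the state-of-charge limits by at most $m$, the larger minimum level. The margin $m$ is best possible for every pump-generator. Third, for every pump-generator, the worst-case distance from an optimal relaxed state-of-charge trajectory to the nearest optimal mixed-integer one lies between $\Lambda$ and $\Lambda+6m$. Here $\Lambda\ge m$ is defined by the two operating ranges alone, and is finite unless both modes have fixed power and their rates are incommensurable.

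*Key words:* pumped storage hydroelectricity, exact relaxation, integrality gap, proximity

## 1. Introduction

We study a pumped storage hydroelectric (PSH) unit that trades electricity at known prices. In each interval it pumps, generates, or stands idle, and its state-of-charge (SOC) must remain between two limits. The problem is non-convex for two reasons: the modes exclude each other, and each has a minimum operating level.

At non-negative prices the first reason is harmless, since nothing is gained by wasting energy. The second remains. The continuous relaxation may fill or empty the reservoir with a final step that is too small for the machine to perform.

Baldick, Chen, and Huang [3, Theorem 1] identified a case in which this can be avoided. Suppose that prices are positive, the reservoir is not very small, the maximum pumping and generating rates are equal in SOC units, and this rate divides the distance from the initial SOC to each limit. Then the relaxation has an optimizer that is feasible for the mixed-integer problem. They describe the arithmetic hypotheses as restrictive, and their theorem gives no information when these fail.

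This paper makes three contributions, all for the standalone model of [3] with non-negative prices and a linear value of final stored energy. Let $m$ be the larger minimum level in SOC units.

1. Theorem 1 characterizes the devices whose relaxation is exact for all horizons and prices. Sufficiency holds for every reservoir, and necessity needs only the mild size assumption already made in [3]. The condition allows unequal rates, and reservoirs that have no common divisor with the rates.
2. Theorem 2 shows that, for every machine, $m$ is exactly the SOC margin needed in the worst case to earn the relaxed profit. Hence the relative integrality gap is at most $m/h$ over any horizon, where $h>0$ is the distance from the initial SOC to the nearer limit.
3. Theorem 3 determines, for every machine and to within $6m$, the worst-case distance from a relaxed optimal SOC trajectory to the nearest truly optimal one. The bound does not depend on the horizon, the prices, or the reservoir.

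Section 2 surveys related work, and Section 3 sets out the model. Section 4 identifies the SOC changes that occur at optimal vertices. Section 5 presents the main results, Section 6 gives examples, and Section 7 concludes. The longest proof is in the Appendix.

## 2. Literature survey

We first discuss exactness conditions, then exact formulations, and then rounding and proximity.

### 2.1. Exactness of storage relaxations

Most exactness results concern devices whose minimum levels are zero. For these, Prat, Lusby, and Pinson [13] record that non-negative prices suffice, and give a priori conditions that cover some negative prices. Liu, Li, and Guo [11] give a necessary and sufficient condition in terms of an optimal relaxed trajectory. In both papers every relaxed SOC trajectory can be physically followed. That property is lost when a minimum level is positive, and for this case the closest result we know is [3].

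Secomandi [14] shows, for a storage model without minimum levels, that optimal inventory targets can be taken to be multiples of a lot size that divides the rates and the capacity. The sufficiency half of Theorem 1 refines this idea by tracking remainders. Its proof is the regeneration argument of capacitated lot sizing [9].

### 2.2. Convex hulls and exact formulations

Bansal and Günlük [4] use a description of extreme points to obtain algorithms and extended formulations for warehouse problems with trading bounds and complementarity. Single-interval hulls for storage are derived in [8], multi-interval valid inequalities in [12], and an event-based hull for PSH, potentially of exponential size, in [16]. These works replace the basic relaxation by a stronger one. Our subject is the basic relaxation itself.

### 2.3. Rounding and proximity

The rounding used for Theorem 2 is a deterministic form of pivotal sampling [6], or pipage rounding [1], applied in time order. We do not claim the technique as new. Our addition is its consequence for storage and a matching lower bound for every machine.

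Theorem 3 belongs to the line of proximity results proved by exchange arguments in [5, 7] and recently sharpened in [2, 10]. Those bounds require an integer constraint matrix and depend on its dimensions or determinants. Proximity for convex resource allocation with nested constraints is used in [15]. Here the data are real, the allowed operating levels form a disconnected set, and the bound is independent of the number of intervals.

## 3. Definitions and assumptions

### 3.1. Storage model

We follow the notation of [3]. For $t=1,\dots,T$, let $p_t$ and $g_t$ be the energy used for pumping and the energy generated, with commitment variables $u_t$ and $v_t$. The constraints are

$$\underline p u_t\le p_t\le\overline p u_t,\qquad \underline g v_t\le g_t\le\overline g v_t,\qquad u_t,v_t\ge0,\qquad u_t+v_t\le1, \tag{1}$$

$$s_t=s_{t-1}+\alpha p_t-\beta g_t,\qquad s_{t-1}+\alpha p_t\le\overline s,\qquad s_{t-1}-\beta g_t\ge\underline s. \tag{2}$$

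Throughout, $0\le\underline p\le\overline p$, $0\le\underline g\le\overline g$, $\overline p,\overline g>0$, $0<\alpha<\beta$, and $\underline s\le s_0\le\overline s$.

Let $\mathbb S'$ be the set defined by (1)–(2), and let $\mathbb S$ be its subset with binary $u$ and $v$. Given prices $c\in\mathbb R^T$ and a value $d\in\mathbb R$ of final stored energy, the profit is

$$\sum_{t=1}^T c_t(g_t-p_t)+d(s_T-s_0).$$

Write $V$ and $V'$ for its maxima over $\mathbb S$ and $\mathbb S'$. The relaxation has an optimizer in $\mathbb S$ if and only if $V=V'$.

We call $(\underline p,\overline p,\underline g,\overline g,\alpha,\beta)$ the *machine*, $(\underline s,s_0,\overline s)$ the *reservoir*, and $(T,c,d)$ the *market*.

### 3.2. Operating ranges and assumptions

In SOC units, the operating limits and the larger minimum level are

$$\underline a=\alpha\underline p,\quad \overline a=\alpha\overline p,\quad \underline b=\beta\underline g,\quad \overline b=\beta\overline g,\qquad m=\max\{\underline a,\underline b\}.$$

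The allowed changes of SOC in one interval, and the *forbidden zones*, are

$$\mathbb A=[-\overline b,-\underline b]\cup\{0\}\cup[\underline a,\overline a],\qquad \mathbb F=(-\underline b,0)\cup(0,\underline a).$$

The next two assumptions are in force only where we say so.

**Assumption 1.** $\overline a+\overline b\le\overline s-\underline s$.

**Assumption 2.** $\overline a=\overline b$, and $\overline s-s_0$ and $s_0-\underline s$ are integer multiples of this number.

Theorem 1 of [3] gives $V=V'$ when $c>0$, Assumption 1 holds strictly, and Assumption 2 holds.

### 3.3. Optimization formulations

For $x\in\mathbb R^T$, let $s_t(x)=s_0+x_1+\dots+x_t$, and define

$$\mathbb X=\{x\in[-\overline b,\overline a]^T:\ \underline s\le s_t(x)\le\overline s\ \text{for all }t\},\qquad \mathbb Y=\mathbb X\cap\mathbb A^T.$$

Both sets are compact and contain $0$. Also define

$$\pi(\xi)=\min\{-\xi/\alpha,-\xi/\beta\},\qquad f_t(\xi)=c_t\pi(\xi)+d\xi,\qquad f(x)=\sum_t f_t(x_t).$$

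Thus $\pi(\xi)$ is the net electrical output when a single mode changes the SOC by $\xi$.

**Lemma 1.** *If $c\ge0$, then $V'=\max_{\mathbb X}f$ and $V=\max_{\mathbb Y}f$. In each case the two formulations have the same optimal SOC trajectories.*

*Proof.* Given a point of $\mathbb S'$, put $x_t=\alpha p_t-\beta g_t$. Then $x\in\mathbb X$, and $x\in\mathbb Y$ if the point is in $\mathbb S$. Since $\alpha<\beta$, we have $g_t-p_t\le\pi(x_t)$, so the profit is at most $f(x)$.

Conversely, given $x\in\mathbb X$, put $p_t=\max\{x_t,0\}/\alpha$, $g_t=\max\{-x_t,0\}/\beta$, $u_t=p_t/\overline p$, and $v_t=g_t/\overline g$. This point is in $\mathbb S'$ and has profit $f(x)$. If $x\in\mathbb Y$, rounding $u$ and $v$ up gives a point of $\mathbb S$. Q.E.D.

The set $\mathbb X$ does not depend on the minimum levels. Our results therefore also apply to the further relaxation in [3] that sets them to zero.

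To construct prices we will use the following fact. For $\lambda>0$ and $c_t>0$,

$$\operatorname*{arg\,max}_{-\overline b\le\xi\le\overline a}\{c_t\pi(\xi)+\lambda\xi\}=
\begin{cases}
\{\overline a\},&c_t<\alpha\lambda,\\
[0,\overline a],&c_t=\alpha\lambda,\\
\{0\},&\alpha\lambda<c_t<\beta\lambda,\\
[-\overline b,0],&c_t=\beta\lambda,\\
\{-\overline b\},&c_t>\beta\lambda.
\end{cases}\tag{3}$$

It holds because the slope is $\lambda-c_t/\beta$ to the left of zero and $\lambda-c_t/\alpha$ to the right.

## 4. Vertex structure

Let $\Gamma=\overline a\mathbb Z+\overline b\mathbb Z$ and

$$\mathbb D=\big\{s''-s':\ s'\in\{\underline s,\overline s,s_0\},\ s''\in\{\underline s,\overline s\}\big\}+\Gamma. \tag{4}$$

We show that the relaxation never needs a step outside $\mathbb D$, and that prices can force it into a forbidden zone that $\mathbb D$ meets. As in [3], an interval $t$ is *uneven* if $x_t\notin\{-\overline b,0,\overline a\}$.

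**Lemma 2.** *For every market, $f$ has a maximizer over $\mathbb X$ with all entries in $\mathbb D$.*

*Proof.* Intersect $\mathbb X$ with a closed orthant that contains a maximizer. The function $f$ is linear on this polytope, so some vertex $x$ is a maximizer.

Let $t$ be uneven, and let $t'$ be the next uneven interval, with $t'=T+1$ if there is none. One of $s_t(x),\dots,s_{t'-1}(x)$ is at a limit. Otherwise we could add a small $\varepsilon$ of either sign to $x_t$, and subtract it from $x_{t'}$ if $t'\le T$, without leaving the polytope.

Hence $s_t(x)\in\{\underline s,\overline s\}+\Gamma$ for every uneven $t$. By induction, $s_t(x)\in\{\underline s,\overline s,s_0\}+\Gamma$ for every $t$. So uneven entries lie in $\mathbb D$, and the others lie in $\Gamma\subseteq\mathbb D$. Q.E.D.

**Lemma 3.** *Suppose that Assumption 1 holds and $\mathbb D\cap\mathbb F\ne\emptyset$. Then there is a market with $c>0$ and $d>0$ for which $f$ has a unique maximizer over $\mathbb X$, and this maximizer has an entry in $\mathbb F$.*

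*Proof.* There are $s'$ and $s''$ as in (4), a number $q\in\mathbb F$, and integers $i,j\ge0$ such that

$$s''-s'=q+i\overline a-j\overline b.$$

Indeed, the numbers $i\overline a-j\overline b$ with $i,j\ge0$ exhaust $\Gamma$ if $\overline a/\overline b$ is rational. Otherwise they are dense in $\mathbb R$, and $\mathbb F$ is open and non-empty.

We build $x\in\mathbb X$ from consecutive epochs. The first, omitted if $s'=s_0$, moves monotonically from $s_0$ to $s'$ by full steps and at most one partial step. The next moves from $s'$ to $s''$ using the step $q$, $i$ steps $\overline a$, and $j$ steps $-\overline b$.

These steps can be ordered to respect the SOC limits. While steps of both signs remain, Assumption 1 ensures that an upward or a downward one fits. Once only one sign remains, the SOC moves monotonically to $s''$.

Let the epochs end at $T_1<\dots<T_K=T$. Choose $\lambda_1,\dots,\lambda_{K+1}>0$ so that $\lambda_{k+1}-\lambda_k$ is positive if epoch $k$ ends at $\overline s$, and negative if it ends at $\underline s$. Put $d=\lambda_{K+1}$. In epoch $k$, set the price to:

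- $\alpha\lambda_k/2$ for full pumping, and $2\beta\lambda_k$ for full generating;
- $\alpha\lambda_k$ for a positive partial step, and $\beta\lambda_k$ for a negative one.

Writing $k(t)$ for the epoch of $t$, every $z\in\mathbb X$ satisfies

$$f(z)=\sum_{t=1}^T\big(c_t\pi(z_t)+\lambda_{k(t)}z_t\big)+\sum_{k=1}^K(\lambda_{k+1}-\lambda_k)\big(s_{T_k}(z)-s_0\big). \tag{5}$$

By (3), $x$ maximizes each term separately, so every maximizer must do the same. This fixes all full steps and the SOC at the end of each epoch. An epoch contains at most one other step, which is then fixed too. Q.E.D.

## 5. Standalone PSH operation

### 5.1. Exactness of the relaxation

**Theorem 1.** *Fix a machine and a reservoir.*

1. *If $\mathbb D\cap\mathbb F=\emptyset$, then $V=V'$ for every market with $c\ge0$.*
2. *If $\mathbb D\cap\mathbb F\ne\emptyset$ and Assumption 1 holds, then $V<V'$ for some market with $c>0$ and $d>0$.*

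*The condition has the following explicit form. If $\overline a/\overline b$ is irrational, then $\mathbb D\cap\mathbb F=\emptyset$ if and only if $m=0$. Otherwise, let $\gamma$ be the greatest number of which both $\overline a$ and $\overline b$ are integer multiples, and let $\langle r\rangle\in(0,\gamma]$ be congruent to $r$ modulo $\gamma$. Then $\mathbb D\cap\mathbb F=\emptyset$ if and only if*

$$\begin{aligned}
\underline a&\le\min\{\langle\overline s-\underline s\rangle,\ \langle\underline s-\overline s\rangle,\ \langle\overline s-s_0\rangle,\ \langle\underline s-s_0\rangle\},\\
\underline b&\le\min\{\langle\overline s-\underline s\rangle,\ \langle\underline s-\overline s\rangle,\ \langle s_0-\overline s\rangle,\ \langle s_0-\underline s\rangle\}.
\end{aligned}\tag{6}$$

*Proof.* We use Lemma 1. In item 1, the maximizer from Lemma 2 belongs to $\mathbb Y$. In item 2, the unique maximizer from Lemma 3 is outside the compact set $\mathbb Y$.

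In the irrational case $\mathbb D$ is dense. In the rational case $\Gamma=\gamma\mathbb Z$, and the right-hand sides of (6) are the least positive elements of $\mathbb D$ and $-\mathbb D$. Q.E.D.

Under Assumption 2, both right-hand sides of (6) equal $\overline a=\overline b$, so we recover [3, Theorem 1]. For fixed-power machines that theorem has a converse.

**Corollary 1.** *Suppose that Assumption 1 holds, $\underline p=\overline p$, and $\underline g=\overline g$. Then $V=V'$ for every market with $c>0$ if and only if Assumption 2 holds.*

*Proof.* By Theorem 1, exactness requires a rational ratio and (6). Since $\langle r\rangle\le\gamma\le\min\{\overline a,\overline b\}$, condition (6) says that $\overline a=\overline b=\gamma$ and that every remainder in it equals $\gamma$. Q.E.D.

The final SOC can also be prescribed, as in [3, Corollary 3].

**Corollary 2.** *Impose $s_T=\hat s$, where $\hat s\in[\underline s,\overline s]$. Define $\hat{\mathbb D}$ by (4) with $s''\in\{\underline s,\overline s,\hat s\}$. If $\hat{\mathbb D}\cap\mathbb F=\emptyset$, then for all $T$ and $c\ge0$ the relaxation, when feasible, has an optimizer in $\mathbb S$. Under Assumption 1 the converse holds.*

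*Proof.* In the proof of Lemma 2, the last uneven interval now satisfies $s_t(x)\in\hat s+\Gamma$. The argument for the earlier ones preserves $s_T$ and is unchanged. In the proof of Lemma 3, append a monotone epoch from $s''$ to $\hat s$ if these differ. The last term of (5) is now constant, so it needs no sign condition. Q.E.D.

### 5.2. Error in profit

The remaining results make no arithmetic assumption.

**Theorem 2.** *Fix a machine.*

1. *For every reservoir, every market with $c\ge0$, and every $x\in\mathbb X$, one can find in $O(T)$ operations a schedule $y\in\mathbb A^T$ with $f(y)\ge f(x)$ and $|s_t(y)-s_t(x)|\le m$ for all $t$.*
2. *Let $0\le\mu<m$, and select either the upper or the lower SOC limit. There are a reservoir and a market with $c>0$ in which every $y\in\mathbb A^T$ with $f(y)\ge V'$ violates the selected limit by more than $\mu$.*

*Proof.* For item 1, scan the intervals in time order, keeping at most one scanned entry in $\mathbb F$. When a second such entry appears, change the two in opposite directions, preserving their sum, until one reaches an endpoint of its zone. The profit is linear during this move, so we can choose a direction in which it does not decrease. At the end, move any remaining entry in $\mathbb F$ to an endpoint of its zone, again without loss.

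Just after interval $t$ is processed, the first $t$ entries still have their original sum. At most one of them changes later, and it stays in the closure of its zone. This gives the bound $m$.

For item 2, let $(z,z+m)$ be a longest forbidden zone, and consider the upper limit. Choose $q$ in this zone with $\nu=z+m-q>\mu$, and an integer $k$ with $k\overline a\ge m$. Let $T=k+1$ and $x=(q,\overline a,\dots,\overline a)$. Set $\overline s=s_T(x)$ and $\underline s\le s_0-m$, so that $x\in\mathbb X$.

Take $c_1=\alpha$ if $q>0$, and $c_1=\beta$ otherwise. Take $c_t=\alpha/2$ for $t\ge2$, and $d=1+\varepsilon$ with $\varepsilon>0$. For $y\in\mathbb A^T$, put

$$W=\sum_{t\ge2}|y_t-x_t|,\qquad e=s_T(y)-\overline s=y_1-q-W.$$

The function $c_t\pi(\xi)+\xi$ is maximized at $q$ for $t=1$, and has slope at least $1/2$ for $t\ge2$. Therefore

$$f(y)-f(x)\le-W/2+\varepsilon e.$$

If $f(y)\ge V'$, it follows that $0\le W\le2\varepsilon e$. Then $y_1\ge q$, and so $y_1-q\ge\nu$. Hence $e\ge\nu/(1+2\varepsilon)$, which exceeds $\mu$ for small $\varepsilon$.

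For the lower limit, choose $q$ with $\nu=q-z>\mu$, and follow it by $k\ge m/\overline b$ steps $-\overline b$ at price $3\beta/2$. Set $\underline s=s_T(x)$, $\overline s\ge s_0+m$, and $d=1-\varepsilon$. The same calculation applies with $e=\underline s-s_T(y)=q-y_1-W$. Q.E.D.

Scaling the relaxed schedule first gives a guarantee with no violation at all.

**Corollary 3.** *Suppose that $c\ge0$ and $h=\min\{\overline s-s_0,\ s_0-\underline s\}>0$. Then, for every horizon,*

$$V\ge(1-m/h)\,V'.$$

*For each integer $n\ge1$, there are instances with $h/m\to n$ and $V/V'\to1-1/n$.*

*Proof.* Since $V,V'\ge0$, we may assume that $\rho=1-m/h>0$. Apply Theorem 2 to $\rho x$, where $x$ is a relaxed optimizer. The SOC of $\rho x$ stays at least $(1-\rho)h=m$ away from each limit. So the rounded schedule is in $\mathbb Y$ and earns at least $f(\rho x)=\rho V'$.

For the last claim, take $\underline a=\overline a=\underline b=\overline b=m$, and put both limits at distance $h=(n-\varepsilon)m$ from $s_0$, with $0<\varepsilon<1$. Let $T=n$, $c_t=\alpha$, and $d=2$. The profit is at most $s_T-s_0$, with equality if there is no generation. Thus $V'=h$ and $V=(n-1)m$. Q.E.D.

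### 5.3. Error in the state-of-charge trajectory

A good schedule can be found near the relaxed one, but an optimal schedule may be much farther away. To reach a limit exactly, the machine may have to pump and generate large amounts whose difference is small. We now measure this effect.

The total amounts that can be pumped and generated, in any number of intervals, form the sets

$$\mathbb P=\bigcup_{i=0}^\infty[i\underline a,i\overline a],\qquad \mathbb G=\bigcup_{j=0}^\infty[j\underline b,j\overline b].$$

Both are closed under addition. For an attainable net change $r\in\mathbb P-\mathbb G$, let

$$\ell(r)=\inf\big\{\min\{P,G\}:\ P\in\mathbb P,\ G\in\mathbb G,\ P,G>0,\ P-G=r\big\},$$

where $\inf\emptyset=\infty$. The *cycling volume* of the machine is

$$\Lambda=\sup_{r\in\mathbb P-\mathbb G}\ell(r).$$

If $m=0$, then $\Lambda=0$.

**Lemma 4.** *Suppose that $m>0$, and let $w=\max\{\overline a-\underline a,\ \overline b-\underline b\}$. Then $\Lambda\ge m$, and:*

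1. *if $w>0$, then $\Lambda\le m(1+\lceil m/w\rceil)$;*
2. *if $w=0$, then $\Lambda$ is the least common multiple of $\overline a$ and $\overline b$, or $\infty$ if their ratio is irrational.*

*Proof.* Positive elements of $\mathbb P\cap\mathbb G$ are at least $m$, so $\Lambda\ge\ell(0)\ge m$.

For item 1, assume by symmetry that $w=\overline a-\underline a$, and let $n=\lceil m/w\rceil$. For $i\ge n$ we have $i\overline a\ge(i+1)\underline a$, so $[nm,\infty)\subseteq\mathbb P$. Given $r$, put $\eta=\max\{nm-r,0\}$. The interval $(\eta,\eta+m]$ contains some $G\in\mathbb G$. Then $P=G+r>nm$ is in $\mathbb P$, and $\min\{P,G\}\le(n+1)m$.

For item 2, $\ell(0)$ has the stated value. If it is finite, we can subtract it from both $P$ and $G$ for as long as both exceed it. Hence $\ell(r)\le\ell(0)$. Q.E.D.

**Theorem 3.** *Fix a machine.*

1. *For every reservoir, every market with $c\ge0$, and every maximizer $x$ of $f$ over $\mathbb X$, some maximizer $y$ of $f$ over $\mathbb Y$ satisfies*
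$$\max_t|s_t(y)-s_t(x)|\le\Lambda+6m.$$
2. *For every $L$ with $0\le L<\Lambda$, there are a reservoir and a market with $c>0$ in which every maximizer $x$ over $\mathbb X$ and every maximizer $y$ over $\mathbb Y$ satisfy*
$$\max_t|s_t(y)-s_t(x)|>L.$$

*Proof.* For item 1, we take an optimal $y$ nearest to $x$ and suppose that the trajectories separate by more than $\Lambda+6m$. A nearer optimizer is then constructed by:

- isolating one excursion and comparing marginal profits on its two sides,
- using small exchanges to reduce the excursion to two possible forms,
- inserting a closed cycle in the first form, and
- removing unnecessary cycling in the second.

The Appendix carries out these steps and proves item 2. Q.E.D.

### 5.4. Discussion

Theorem 1 shows that exactness for all prices depends on remainders, and so can be destroyed by an arbitrarily small change in a rate. Theorem 2 and Corollary 3 show that the error in profit is controlled by the minimum levels, whatever the remainders.

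The error in the trajectory is controlled by $\Lambda$. Because $\Lambda\ge m$, Theorem 3 determines it within a factor of seven for every machine, and within a factor tending to one as $\Lambda/m$ grows. If either operating range has width at least $m$, then restricting the SOC to within $8m$ of a relaxed optimizer loses no profit, however large the reservoir or long the horizon.

The negative statements concern the worst case. A device that fails (6) may still have an exact relaxation on a particular day.

## 6. Numerical examples

The examples are direct evaluations of the formulas above. All quantities are in SOC units.

### 6.1. Exactness

Take $\underline s=0$. Suppose that a fixed-power pump has rate $2$, the generating range is $[2,6]$, $s_0=10$, and $\overline s=20$. Then $\gamma=2$ and (6) holds, so the relaxation is exact although the rates are unequal.

Next let $\overline a=5$, $\overline b=10$, $s_0=20$, and $\overline s=50+\sqrt5$. These data have no common lot size. By (6), the relaxation is exact for all non-negative prices precisely when $\underline a,\underline b\le\sqrt5$.

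The example in [3, Section 6.1] has $\overline a=\overline b=\overline s=0.9$ and $s_0=0$, so it violates Assumption 1. Item 1 of Theorem 1 still applies, and accounts for the exactness observed there at positive and zero prices.

### 6.2. Distance between trajectories

For fixed rates $10$ and $11$, we have $m=11$ and $\Lambda=110$. An SOC margin of $11$ always recovers the relaxed profit, whereas the worst-case distance between optimal trajectories lies between $110$ and $176$.

Finally, take a fixed pumping rate $1$ and the generating range $[1-1/n,1]$, with integer $n\ge2$. For $0<\delta<1/n$, generating $i+\delta$ takes at least $i+1$ intervals. This requires $(i+1)(1-1/n)\le i+\delta$, and hence $i\ge n-1$. Thus $\ell(-\delta)\ge n-1$, and Lemma 4 gives $n-1\le\Lambda\le n+1$. The order $m^2/w$ in that lemma is therefore attained, even with equal maximum rates.

## 7. Conclusion and future work

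For the standalone model at non-negative prices, we have replaced the arithmetic hypotheses of [3] by a sufficient condition that is also necessary under Assumption 1. For every machine, we have found the exact SOC margin needed to earn the relaxed profit, and the worst-case distance between optimal trajectories to within $6m$.

Questions that remain include:

- finding the best constant in Theorem 3, since we do not claim that $6$ is optimal,
- extending Theorem 3 to negative prices or a prescribed final SOC, and
- allowing start-up costs, ramp limits, and minimum up- and down-times.

## Appendix. Proof of Theorem 3

### Setting up the upper bound

Item 1 is trivial if $m=0$ or $\Lambda=\infty$, so exclude these cases. The function $f_t$ has slope $f_t^-=d-c_t/\beta$ to the left of zero and $f_t^+=d-c_t/\alpha$ to the right. Beyond this piecewise linear form, we use only

$$f_t^+\le f_t^-,\qquad\qquad f_t^-\le f_{t'}^-\iff f_t^+\le f_{t'}^+. \tag{7}$$

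Reflecting the SOC axis interchanges pumping and generating, and preserves (7), $m$, and $\Lambda$.

Fix a maximizer $x$ over $\mathbb X$. Among the maximizers $y$ over $\mathbb Y$, choose one that minimizes $\sum_t|e_t|$, where $e_t=s_t(y)-s_t(x)$. Such a choice exists by compactness. By reflection, it suffices to derive a contradiction from

$$H:=e_\tau>\Lambda+6m\quad\text{for some }\tau.$$

### Isolating an excursion

Let $J=\{t_1,\dots,t_2-1\}$ be the maximal run of intervals that contains $\tau$ and on which $e_t>3m$. Call $t$:

- *rising* if $t_1\le t\le\tau$ and $y_t>x_t$;
- *falling* if $\tau<t\le\min\{t_2,T\}$ and $y_t<x_t$.

Since $e_0=0$, the interval $t_1$ is rising. Whenever we say that an interval pumps, generates, or is idle, we refer to $y$.

On $J$ we have $s_t(x)<s_t(y)\le\overline s$. So it is feasible to increase $x$ slightly in a rising interval and decrease it equally in a falling one. If $t_2=T+1$, the increase alone is feasible.

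If $t_2\le T$, then $t_2$ is falling, and optimality of $x$ gives a number $\sigma$ with the following property. The right derivative of $f_t$ at $x_t$ is at most $\sigma$ for every rising $t$, and the left derivative is at least $\sigma$ for every falling $t$. By concavity,

$$\text{for rising }t:\quad f_t^+\le\sigma,\quad\text{and }f_t^-\le\sigma\text{ if }x_t<0; \tag{8}$$

$$\text{for falling }t:\quad f_t^-\ge\sigma,\quad\text{and }f_t^+\ge\sigma\text{ if }x_t>0. \tag{9}$$

If $t_2=T+1$, then (8) holds with $\sigma=0$.

Put $\phi_t(\xi)=f_t(\xi)-\sigma\xi$. By (8), lowering a rising entry of $y$ does not decrease $\phi_t$, provided that it does not pass from a positive to a negative value. By (9), the same is true of raising a falling entry, provided that it does not pass from negative to positive.

Every rising entry can be lowered in this way to another point of $\mathbb A$ by some amount in $(0,m]$, because $y_t>-\overline b$ and the forbidden zones have length at most $m$. If $t_2=T+1$, doing so at $t_1$ produces a nearer optimizer, which is a contradiction. Hence $t_2\le T$.

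Since $e_{t_1-1}$ and $e_{t_2}$ are at most $3m$,

$$\sum_{t\text{ rising}}(y_t-x_t)>\Lambda+3m,\qquad \sum_{t\text{ falling}}(x_t-y_t)>\Lambda+3m. \tag{10}$$

Moreover, for $t\in J$,

$$\begin{aligned}
e_t&\ge H-\sum_{t'>t,\ t'\text{ rising}}(y_{t'}-x_{t'})&&\text{if }t\le\tau,\\
e_t&\ge H-\sum_{t'\le t,\ t'\text{ falling}}(x_{t'}-y_{t'})&&\text{if }t\ge\tau.
\end{aligned}\tag{11}$$

Say that the rising side *absorbs* $\xi>0$ if its entries can be changed within $\mathbb A$ so that:

- their sum decreases by $\xi$;
- the sum of their $\phi_t$ values does not decrease; and
- for each $t\in J$ with $t\le\tau$, the net decrease through interval $t$ lies in $[0,e_t]$.

Define absorption on the falling side in the same way, with a total increase of $\xi$, and with the net increase after interval $t$ lying in $[0,e_t]$ for $t\in J$, $t\ge\tau$.

**No amount is absorbed by both sides.** Otherwise, making both changes would give a schedule whose SOC lies between $s_t(x)$ and $s_t(y)$ on $J$ and is unchanged elsewhere. It would be feasible. It would be optimal, because the terms in $\sigma$ cancel. It would also be strictly nearer to $x$ at $\tau$, contradicting the choice of $y$.

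The two sides are mirror images. Reading time backward and negating all steps turns falling intervals into rising ones, interchanges pumping and generating, and turns (9) into (8). Each construction below for the rising side therefore also applies to the falling side.

### Reducing the excursion to two forms

The third requirement for absorption is automatic if entries are only lowered and $\xi\le3m$. In particular, each side absorbs some amount in $(0,m]$.

Define the *slack* of an entry as follows.

| | $y_t>0$ | $y_t=0$ | $y_t<0$ |
|---|---|---|---|
| rising | $y_t-\underline a$ | $0$ | $y_t+\overline b$ |
| falling | $\overline a-y_t$ | $0$ | $-\underline b-y_t$ |

Let $K^\uparrow$ and $K^\downarrow$ be the total slacks on the two sides. A side with total slack $K$ absorbs every amount in $(0,\min\{K,m\}]$. Since no amount is absorbed by both sides, each total is less than $m$ and at least one is zero. Thus

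$$K^\uparrow+K^\downarrow<m. \tag{12}$$

A rising interval that pumps therefore has $y_t<2m$, and a falling interval that generates has $|y_t|<2m$.

Rising intervals that generate contribute at most $K^\uparrow<m$ to the sums in (10) and (11). Likewise, falling intervals that pump contribute less than $m$. By (10), some rising interval has $y_t\ge0$ and some falling interval has $y_t\le0$.

A rising interval that pumps cannot coexist with an idle falling interval, since exchanging the two entries would make both sides absorb the same amount. For the same reason, an idle rising interval cannot coexist with a falling interval that generates.

If some rising interval is idle, then no falling interval generates. So some falling interval is idle, and hence no rising interval pumps. Starting from an idle falling interval leads to the same conclusions. Only two forms remain:

- **Form I:** no rising interval pumps, and no falling interval generates.
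- **Form II:** no rising or falling interval is idle.

### Inserting a cycle in Form I

Since $\ell(0)\le\Lambda$, there is $\xi\in\mathbb P\cap\mathbb G$ with $0<\xi<\Lambda+m$. Let $j=\lceil\xi/\overline b\rceil$. Because $\xi\in\mathbb G$, we have $j\underline b\le\xi\le j\overline b$.

The idle rising intervals contribute more than $\Lambda+2m$ to (10), and each contributes at most $\overline b$. There are therefore at least $j$ of them. Select the last $j$, and generate in them so that the total after the first $i$ is

$$B_i=\max\{i\underline b,\ \xi-(j-i)\overline b\},\qquad i=0,\dots,j.$$

We have $B_0=0$, $B_j=\xi$, and $B_i-B_{i-1}\in[\underline b,\overline b]$. So the new entries are allowed, and by (8) no $\phi_t$ decreases.

Suppose that exactly $i\ge1$ selected intervals occur at or before $t\le\tau$. Since $i\underline b\le(i-1)\overline b+m$ and $(j-1)\overline b<\xi$,

$$B_i\le\xi+m-(j-i)\overline b\le H-m-(j-i)\overline b\le e_t,$$

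where the last step is (11). Thus the rising side absorbs $\xi$. Since $\xi\in\mathbb P$, the mirror construction shows that the falling side does too. This is a contradiction.

### Removing cycling in Form II

In this form some rising interval $t$ pumps and some falling interval $t'$ generates. We claim that every such pair has $x_t\ge0$ and $x_{t'}\le0$.

If $x_t<0$, then $f_t^-\le\sigma\le f_{t'}^-$. If $x_{t'}>0$, then $f_t^+\le\sigma\le f_{t'}^+$. In either case (7) shows that $f_t-f_{t'}$ is non-increasing, so exchanging $y_t$ and $y_{t'}$ does not reduce the profit. The exchange lowers the SOC on $\{t,\dots,t'-1\}\subseteq J$ by

$$y_t-y_{t'}\le\underline a+\underline b+K^\uparrow+K^\downarrow<3m.$$

It therefore gives a nearer optimizer. This proves the claim.

Consequently $y_t-x_t\le y_t$ in each rising interval that pumps, and by (10) these intervals pump more than $\Lambda+2m$ in total. Select the last $k$ of them, with $k$ least such that their total $P$ exceeds $\Lambda+2m$. Similarly, select the first generating intervals on the falling side, with total generation $G$. Each entry is less than $2m$ in absolute value, so

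$$P\in\mathbb P,\qquad G\in\mathbb G,\qquad \Lambda+2m<P,G<\Lambda+4m.$$

Since $\ell(P-G)\le\Lambda$, there are $P'\in\mathbb P$ and $G'\in\mathbb G$ with

$$\xi:=P-P'=G-G'>2m.$$

We show that the rising side absorbs $\xi$.

By (12), $P<k\underline a+m$. Hence $\underline a>0$ and $P'<k\underline a-m\le(k-1)\underline a$. Put $i=\lfloor P'/\underline a\rfloor$. Then $i\le k-2$, and $P'\in\mathbb P$ implies $i\underline a\le P'\le i\overline a$.

By (8), the numbers $\omega_t=\sigma-f_t^+$ are non-negative on the selected intervals, and $\phi_t(z)=-\omega_tz$ for $z\ge0$. Switch off $k-i\ge2$ selected intervals, including the earliest one and one with largest $\omega_t$. Adjust the remaining $i$ entries within $[\underline a,\overline a]$, all in the same direction, until their total is $P'$.

If this adjustment is upward, its total is at most $P'-i\underline a<\underline a$. Each interval switched off had pumped at least $\underline a$. Therefore:

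- switching off the interval with largest $\omega_t$ pays for the whole adjustment, so $\sum_t\phi_t$ does not decrease; and
- switching off the earliest interval keeps the net decrease non-negative at all times.

Both conclusions are immediate if the adjustment is downward.

Finally, let $t\le\tau$ be no earlier than the first selected interval, and let $P_{>t}$ be the original pumping in selected intervals after $t$. The net decrease through $t$ is at most

$$P-P_{>t}\le H-m-P_{>t}\le e_t,$$

by (11). So the rising side absorbs $\xi$. The mirror construction, with $G$ and $G'$, shows that the falling side does too. This contradiction proves item 1.

### Proving the lower bound

Fix $0\le L<\Lambda$, and choose $r\in\mathbb P-\mathbb G$ with $\ell(r)>L$. If $r\in\mathbb P$, adding any positive element of $\mathbb P\cap\mathbb G$ to both entries of $(r,0)$ shows that $\ell(r)\le\ell(0)$. The same holds if $-r\in\mathbb G$. We may therefore assume that either $r=0$, or $r\notin\mathbb P$ and $-r\notin\mathbb G$.

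First suppose that $r\ge0$. Set $\overline s=s_0+r$, $T=2n$, and $d=2$. Let $c_t=\beta+\varepsilon$ for $t\le n$, and $c_t=\alpha$ for $t>n$. For $z\in\mathbb X$,

$$f(z)=\sum_t\big(c_t\pi(z_t)+z_t\big)+s_T(z)-s_0.$$

At $\varepsilon=0$, (3) gives $f(z)\le r$. Equality holds exactly when $z$ does not pump in the first half, does not generate in the second half, and ends at $\overline s$. By compactness, as $\varepsilon\to0$ all maximizers over $\mathbb Y$ approach the set of maximizers for $\varepsilon=0$.

*The case $r>0$.* Take $n$ and $s_0-\underline s$ large enough to realize one representation $r=P-G$ by generating $G$ in the first half and pumping $P$ in the second. At $\varepsilon=0$, every maximizer $y$ over $\mathbb Y$ then attains equality, and so realizes some representation of $r$. Its generation is positive because $r\notin\mathbb P$. Hence $s_0-s_n(y)\ge\ell(r)>L$.

The inequality $s_0-s_n(y)>L$ persists for all maximizers when $\varepsilon<0$ is close to zero. For such $\varepsilon$, (3) shows that the relaxed optimum is still $r$, and that every relaxed maximizer is idle in the first half. The trajectories differ by more than $L$ at time $n$.

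*The case $r=0$.* Choose $L'$ with $L<L'<\ell(0)$. Set $\underline s=s_0-L'$ and take $n\ge L'/\min\{\overline a,\overline b\}$. At $\varepsilon=0$, the only maximizer over $\mathbb Y$ is $0$, since any other would give an element of $\mathbb P\cap\mathbb G$ in $(0,L']$. So for small $\varepsilon>0$, every maximizer $y$ has $s_0-s_n(y)<L'-L$.

For $\varepsilon>0$ and $z\in\mathbb X$,

$$f(z)\le\varepsilon\sum_{t\le n}\pi(z_t)\le\varepsilon\big(s_0-s_n(z)\big)/\beta.$$

Emptying and refilling the reservoir earns $\varepsilon L'/\beta$. Every relaxed maximizer $x$ therefore has $s_0-s_n(x)=L'$, and again the trajectories differ by more than $L$.

*The case $r<0$.* Set $\underline s=s_0+r$, take $n$ and $\overline s$ large, and let $d=1/2$. Use the price $\alpha+\varepsilon$ in the first half and $\beta$ in the second, with small $\varepsilon>0$. The argument for $r>0$ applies with the two modes interchanged. Q.E.D.
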